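\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof of the exponential hitting time law\\
for random dynamical systems on $\mathbb{R}^d$ with smooth noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Motivated by stochastic gradient descent, Galatolo and Chr\'etien studied the time that a dissipative random dynamical system with smooth noise takes to enter a small ball. Their main theorem says that this time, multiplied by the stationary measure of the ball, is asymptotically exponential. Their proof uses the spectral perturbation theory of Keller and Liverani.

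We give a self-contained proof, about a page long, whose only tools are the Arzel\`a--Ascoli theorem and Fatou's lemma. It needs neither dissipativity nor aperiodicity. When dissipativity is assumed, the same argument gives the asymptotics of the mean hitting time.
\end{abstract}

\section{Introduction}

A stochastic optimization algorithm with constant step size is a Markov chain in parameter space, and one measure of its cost is the number of steps it takes to come close to a given point. If the chain has a stationary measure $\mu$, one expects a small target $B$ to be found as if by independent trials, each with success probability $\mu(B)$. Galatolo and Chr\'etien \cite[Theorem 1]{GC} make this precise for shrinking balls and for a class of dissipative systems on $\bR^d$ with smooth, possibly state-dependent, noise. The purpose of this paper is to prove their theorem by elementary means.

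\subsection{The problem of proving an exponential law}

The proof in \cite{GC} follows the method used in \cite{FGGV} for sampled diffusions. The target is treated as a hole, and the probability of avoiding it is read from the leading eigenvalue of a perturbed transfer operator. This requires a weighted space of functions of bounded variation, a compact embedding, uniform Lasota--Yorke inequalities, the spectral stability theorem of \cite{KL99} and the eigenvalue formula of \cite{KL09}. For a class of diffusions, Marinucci and Galatolo \cite{MG} have recently simplified this scheme. They remove the mass in the hole before the noise acts, so that densities remain smooth and classical perturbation theory applies. Their proof still needs a spectral gap, as well as differentiability of the operator with respect to the volume of the hole.

A second line of work is probabilistic. Cogburn \cite{Cog} proves exponential limit laws for Harris recurrent chains when early returns are unlikely, and Glynn \cite{Gly} obtains such laws by regeneration. To use these results here, one has to bring in the theory of Harris chains and to identify the normalization with $\mu(B)$.

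A third line comes from ergodic theory. Hirata, Saussol and Vaienti \cite{HSV} reduce the exponential law to a comparison between hitting times and return times; see also \cite{HLV}. The work closest in spirit to ours is that of Zweim\"uller \cite{Zwe}, who shows that ergodicity and a compactness condition can replace mixing in this comparison. One could reach the theorem of \cite{GC} by checking his hypotheses for the shift on path space. That route rests on his theorem on changing the initial measure and on the duality between hitting and return times.

\subsection{Our approach: the density of the surviving orbits}

We follow the density of the orbits that have not yet met the target. It is uniformly Lipschitz, it lies below the stationary density, and it is almost invariant. Since the stationary measure is unique, this forces it to be close to a multiple of the stationary density at all times. The mass lost at each step can then be read off directly. We use no spectral theory, regeneration, ergodic theorem or estimate of short returns.

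The ingredients have known sources. We remove mass before applying the noise, as in \cite{MG}. Equicontinuity of the densities of an open system was already used by Pianigiani and Yorke \cite{PY}. That a limit of almost invariant densities is invariant is the argument of Krylov and Bogolyubov \cite{KB}. The recursion that ends the proof is the one of \cite{HSV}. Our contribution is to observe that the error in this recursion is controlled directly by uniqueness of the stationary measure, once compactness is applied to the surviving densities themselves.

\section{Main Results}

\subsection{Random dynamical systems with smooth noise and their hitting times}

We work in the setting of \cite{GC}. Let $\omega=(\omega_i)_{i\ge0}$ be an i.i.d.\ sequence with values in a measurable space $\mathcal E$, and let $\bP$ be its law. Given measurable maps $T:\bR^d\to\bR^d$ and $\xi:\bR^d\times\mathcal E\to\bR^d$, consider the Markov chain
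\begin{equation}\label{eq:system}
X_{i+1}=T(X_i)+\xi(X_i,\omega_i).
\end{equation}
Under $\bP\otimes\mu$, the initial point $X_0$ has law $\mu$ and is independent of $\omega$. For measurable $\varphi\ge0$ we write $P\varphi(x):=\bE[\varphi(T(x)+\xi(x,\omega_0))]$. Lebesgue measure is denoted by $m$, and integrals are taken with respect to $m$ unless another measure is shown.

\paragraph{Assumptions.} The three assumptions of \cite{GC} are the following.

\begin{description}
\item[(a) Smooth noise.] For every $x$, the vector $\xi(x,\omega_0)$ has a density $\hat\rho_x$, and
\[
M:=\sup_{x\in\bR^d}\|\hat\rho_x\|_{C^1}<\infty,
\qquad\text{where }\|g\|_{C^1}:=\|g\|_\infty+\|\nabla g\|_\infty .
\]
\item[(b) Dissipativity.] There are $A,\lambda,b>0$, $\kappa\in(0,1)$ and a compact set $K$ such that $V(x):=Ae^{\lambda\|x\|}$ satisfies $V(x)\ge1+\|x\|^2$ and $PV\le\kappa V+b\one_K$.
\item[(c) Unique stationary measure.] The chain has exactly one stationary probability measure $\mu$, and $\mu$ has a density $f_0$.
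\end{description}

By (a), the stationary density has a continuous version (see Section~\ref{sec:operators}). As in \cite{GC}, $f_0$ always denotes this version.

\paragraph{Hitting time statistics.} The second assertion below is \cite[Theorem 1]{GC}, with assumption (b) removed.

\begin{theorem}\label{thm:main}
Assume \textup{(a)} and \textup{(c)}. Let $f_0(x_0)>0$, and let $B_n=B(x_0,r_n)$, $r_n>0$, be balls with $p_n:=\mu(B_n)\to0$. Set
\[
a_{n,j}:=(\bP\otimes\mu)\big(X_i\notin B_n\text{ for all }0\le i\le j-1\big),\qquad a_{n,0}:=1 .
\]
Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \sup_{j\ge0}\ \big|a_{n,j}-(1-p_n)^j\big|=0 .
\end{equation}
In particular, if $n\mu(B_n)\to\tau>0$, then
\[
\lim_{n\to\infty}(\bP\otimes\mu)\big(X_i\notin B_n\text{ for all }0\le i\le n-1\big)=e^{-\tau}.
\]
\end{theorem}

We also recover the two corollaries stated in \cite{GC} for the hitting time $\tau_{B_n}:=\inf\{i\ge1:X_i\in B_n\}$.

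\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{thm:main}, for every $t\ge0$,
\[
\lim_{n\to\infty}(\bP\otimes\mu)\big(\mu(B_n)\,\tau_{B_n}>t\big)=e^{-t}.
\]
\end{corollary}

\begin{corollary}\label{cor:mean}
If \textup{(b)} holds as well, then $\mu(B_n)\,\bE_{\bP\otimes\mu}[\tau_{B_n}]\to1$.
\end{corollary}

\paragraph{Strategy of proof.}
The orbits that survive $j$ steps have a density of total mass $a_{n,j}$. The results of Section~\ref{sec:tools} show that near $x_0$ this density is close to $a_{n,j}f_0$, uniformly in $j$. The next step therefore removes a mass close to $p_na_{n,j}$, and Section~\ref{sec:proof} sums the errors. Corollary~\ref{cor:mean} also needs a bound on the tail of $\tau_{B_n}$, and is proved in the Appendix.

\subsection{Application to stochastic gradient descent}

The model considered in \cite{GC} is
\begin{equation}\label{eq:sgd}
X_{i+1}=X_i-\delta\nabla f(X_i)+\omega_i,\qquad \omega_i\sim\mathcal N(0,\sigma^2I_d),
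\end{equation}
with $f\in C^1(\bR^d)$ and $\delta,\sigma>0$. It satisfies (a), and its transition density $k(x,y)$ is positive everywhere. Hence every stationary probability measure has a positive continuous density. There is at most one such density. Indeed, the difference $u$ of two distinct ones would change sign, so that
\[
|u(y)|=\Big|\int k(x,y)u(x)\,dx\Big|<\int k(x,y)|u(x)|\,dx\qquad\text{for all }y,
\]
and integrating in $y$ would give $\|u\|_{L^1}<\|u\|_{L^1}$. We obtain the following.

\begin{corollary}
If \eqref{eq:sgd} has a stationary probability measure, then the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:exp} hold at every $x_0\in\bR^d$.
\end{corollary}

We keep existence as a hypothesis because it does not follow from the condition $\langle\nabla f(x),x\rangle\ge C_0\|x\|$ for large $\|x\|$, used in \cite[Section 2.2]{GC}. For $f(x)=\|x\|^2/2$ and $\delta=3$ the chain is $X_{i+1}=-2X_i+\omega_i$. The density of $X_i$ then tends uniformly to zero, whatever the initial law.

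\section{Transfer operators and a compactness lemma}\label{sec:tools}

In this section and the next we assume only (a) and (c).

\subsection{The transfer operators}\label{sec:operators}

The chain \eqref{eq:system} has transition density $k(x,y)=\hat\rho_x(y-T(x))$, so densities evolve by the transfer operator
\[
Lg(y):=\int k(x,y)g(x)\,dx,\qquad g\in L^1(\bR^d),\ y\in\bR^d .
\]
This operator is positive and preserves integrals. Each function $k(x,\cdot)$ is bounded by $M$ and $M$-Lipschitz, so
\begin{equation}\label{eq:smooth}
\|Lg\|_\infty\le M\|g\|_{L^1},\qquad \operatorname{Lip}(Lg)\le M\|g\|_{L^1}.
\end{equation}
In particular the stationary density has a Lipschitz version $f_0$, and $Lf_0=f_0$ everywhere.

\begin{definition}
The \emph{surviving densities} for the target $B_n$ are
\[
h_{n,0}:=f_0,\qquad h_{n,j+1}:=L\big(\one_{B_n^c}h_{n,j}\big).
\]
\end{definition}

\begin{proposition}\label{prop:surv}
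For all $n$ and $j$:
\begin{enumerate}
\item[\textup{(i)}] $a_{n,j}=\int h_{n,j}$ and $a_{n,j+1}=a_{n,j}-\int_{B_n}h_{n,j}$;
\item[\textup{(ii)}] the supremum and the Lipschitz constant of $h_{n,j}$ are at most $Ma_{n,j}$;
\item[\textup{(iii)}] $0\le h_{n,j+1}\le h_{n,j}\le f_0$;
\item[\textup{(iv)}] $Lh_{n,j}\le h_{n,j}+M\int_{B_n}h_{n,j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Markov property and induction, $h_{n,j}$ is the density of the measure
\[
E\mapsto(\bP\otimes\mu)(X_0,\dots,X_{j-1}\notin B_n,\ X_j\in E).
\]
This gives (i). Each $h_{n,j}$ is the image under $L$ of a nonnegative function of integral $a_{n,j}$, so \eqref{eq:smooth} gives (ii). We have $0\le h_{n,1}\le Lf_0=h_{n,0}$, and applying the positive operator $g\mapsto L(\one_{B_n^c}g)$ repeatedly gives (iii). Finally $Lh_{n,j}=h_{n,j+1}+L(\one_{B_n}h_{n,j})$, so (iv) follows from (iii) and \eqref{eq:smooth}.
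\end{proof}

\subsection{Almost invariant densities}

A sequence of functions $g_n\ge0$ is called \emph{tight} if $\sup_n\int_{\|x\|>R}g_n\to0$ as $R\to\infty$.

\begin{lemma}\label{lem:compact}
Let $g_n:\bR^d\to[0,M]$ be a tight sequence of $M$-Lipschitz functions. Suppose that $Lg_n\le g_n+\varepsilon_n$ for constants $\varepsilon_n\to0$. Then
\[
g_n-\Big(\int g_n\Big)f_0\longrightarrow0\qquad\text{uniformly on compact sets.}
\]
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence with this property. By the Arzel\`a--Ascoli theorem, we may therefore assume that $g_n$ converges uniformly on compact sets to a continuous function $g\ge0$. By tightness, $g$ is integrable and $\int g_n\to\int g$. By Fatou's lemma,
\[
Lg(y)\le\liminf_{n\to\infty}Lg_n(y)\le g(y)\qquad\text{for every }y .
\]
The continuous functions $Lg$ and $g$ have the same integral, so $Lg=g$. Thus either $g=0$ or $g/\int g$ is a stationary probability density. In both cases (c) gives $g=(\int g)f_0$, and the claim follows.
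\end{proof}

\section{The loss of mass through a small target}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $f_0$ is continuous and positive at $x_0$, the condition $p_n\to0$ implies
\begin{equation}\label{eq:density}
r_n\to0\qquad\text{and}\qquad \frac{p_n}{m(B_n)}\to f_0(x_0)>0 .
\end{equation}
Let $(j_n)$ be any sequence of times. By Proposition~\ref{prop:surv}, the functions $g_n=h_{n,j_n}$ satisfy the hypotheses of Lemma~\ref{lem:compact} with $\varepsilon_n=Mp_n$; they are tight because they lie below $f_0$. Hence $\sup_{B_n}|h_{n,j_n}-a_{n,j_n}f_0|\to0$. As $(j_n)$ is arbitrary,
\[
\eta_n:=\sup_{j\ge0}\ \sup_{B_n}\,|h_{n,j}-a_{n,j}f_0|\longrightarrow0 .
\]
By Proposition~\ref{prop:surv}(i),
\[
\big|a_{n,j+1}-(1-p_n)a_{n,j}\big|=\Big|\int_{B_n}(h_{n,j}-a_{n,j}f_0)\Big|\le\eta_n\,m(B_n).
\]
Starting from $a_{n,0}=1$, induction on $j$ gives
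\[
\big|a_{n,j}-(1-p_n)^j\big|\le\eta_n\,m(B_n)\sum_{i=0}^{j-1}(1-p_n)^i\le\eta_n\,\frac{m(B_n)}{p_n}.
\]
The right-hand side does not depend on $j$, and it tends to zero by \eqref{eq:density}. This proves \eqref{eq:main}. If $np_n\to\tau$, take $j=n$ and use $(1-p_n)^n\to e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
By stationarity, $(\bP\otimes\mu)(\tau_{B_n}>j)=a_{n,j}$ for every integer $j\ge0$. Apply \eqref{eq:main} with $j=\lfloor t/p_n\rfloor$.
\end{proof}

\subsection{Remarks on the scope of the argument}

\begin{remark}[Periodic systems]
Assumptions (a)--(c) allow periodicity. Let $d=1$, $T(x)=-2$ for $x\ge0$ and $T(x)=2$ for $x<0$, and let the noise have a fixed $C^1$ density $\rho$ supported in $[-1,1]$. Then (a) holds, and (b) holds because $PV$ is bounded. After one step, every initial law becomes a mixture of the two densities $u_\pm=\rho(\cdot\mp2)$, and $Lu_\pm=u_\mp$. Hence (c) holds with $f_0=(u_++u_-)/2$.

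Here $u_+-u_-$ is an eigenfunction of $L$ with eigenvalue $-1$. So $L$ is not the sum of a rank-one projection and a complementary part whose powers decay. That decomposition, which is used in \cite[Section 4]{GC}, needs an aperiodicity assumption in addition to (a)--(c). The proof above covers periodic systems without change.
\end{remark}

\begin{remark}[Number of visits]
Let $N_{n,j}$ count the times $0\le i<j$ with $X_i\in B_n$, and fix $s\in(0,1)$. Replace $\one_{B_n^c}$ by $1-s\one_{B_n}$ in the definition of $h_{n,j}$. The mass of $h_{n,j}$ becomes $\bE_{\bP\otimes\mu}[(1-s)^{N_{n,j}}]$, and the mass lost at each step becomes $s\int_{B_n}h_{n,j}$. The same proof gives \eqref{eq:main} for these masses, with $sp_n$ in place of $p_n$. If $np_n\to\tau$, then $\bE_{\bP\otimes\mu}[(1-s)^{N_{n,n}}]\to e^{-s\tau}$, so $N_{n,n}$ converges in law to a Poisson variable of mean $\tau$. For sampled diffusions, this Poisson law was obtained by spectral methods in \cite{FGGV}.
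\end{remark}

\section{Appendix: Dissipativity and the mean hitting time}

To control the tail of the hitting time, we apply Lemma~\ref{lem:compact} to the surviving densities normalized to have mass one. These need not lie below $f_0$, and their tightness is the only point at which (b) is used.

\begin{proof}[Proof of Corollary \ref{cor:mean}]
\textbf{Step 1 (normalization).}
Fix $q\in(\kappa,1)$ and take $n$ so large that $M\,m(B_n)\le1-q$. By Proposition~\ref{prop:surv}(i) and (ii), $a_{n,j+1}\ge q\,a_{n,j}$, so all $a_{n,j}$ are positive. By the same proposition, the probability densities $g_{n,j}:=h_{n,j}/a_{n,j}$ are bounded by $M$, are $M$-Lipschitz, and satisfy
\begin{equation}\label{eq:normalized}
Lg_{n,j}\le g_{n,j}+M^2m(B_n),\qquad g_{n,j+1}\le q^{-1}Lg_{n,j}.
\end{equation}

\medskip\noindent
\textbf{Step 2 (tightness).}
Iterating (b) gives $P^iV\le\kappa^iV+b/(1-\kappa)$. By stationarity, for every $R>0$,
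\[
\int\min(V,R)\,d\mu=\int P^i\big(\min(V,R)\big)\,d\mu\le\int\min\Big(\kappa^iV+\frac b{1-\kappa},\,R\Big)\,d\mu .
\]
Letting $i\to\infty$ and then $R\to\infty$, we get $\int Vg_{n,0}=\int V\,d\mu\le b/(1-\kappa)$. By \eqref{eq:normalized} and (b),
\[
\int Vg_{n,j+1}\le\frac1q\int V\,Lg_{n,j}=\frac1q\int(PV)\,g_{n,j}\le\frac1q\Big(\kappa\int Vg_{n,j}+b\Big).
\]
By induction, $\int Vg_{n,j}\le b/(q-\kappa)$ for all $j$. Since $V(x)\to\infty$ as $\|x\|\to\infty$, the family $(g_{n,j})$ is tight.

\medskip\noindent
\textbf{Step 3 (summation).}
Lemma~\ref{lem:compact}, applied along arbitrary sequences $(j_n)$, gives $\sup_j\sup_{B_n}|g_{n,j}-f_0|\to0$. By \eqref{eq:density}, there are numbers $\gamma_n\to0$ such that $|\int_{B_n}g_{n,j}-p_n|\le\gamma_np_n$ for all $j$. Since $a_{n,j+1}/a_{n,j}=1-\int_{B_n}g_{n,j}$, we have for large $n$ and all $j$
\[
\big(1-(1+\gamma_n)p_n\big)^j\le a_{n,j}\le\big(1-(1-\gamma_n)p_n\big)^j .
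\]
Summing over $j\ge0$ and using $\bE_{\bP\otimes\mu}[\tau_{B_n}]=\sum_{j\ge0}a_{n,j}$, we conclude that
\[
\frac1{1+\gamma_n}\le p_n\,\bE_{\bP\otimes\mu}[\tau_{B_n}]\le\frac1{1-\gamma_n}.\qedhere
\]
\end{proof}

\end{document}
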